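\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calL}{\mathcal L}
\newcommand{\calN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Transferability of Polynomials via a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kalavasis, Zadik and Zampetakis (2024) proved a \emph{transfer inequality} that bounds a low-degree polynomial under a target distribution $Q$ by its size under a source distribution $P$, even when $dQ/dP$ is unbounded. Their proof invokes the Carbery--Wright inequality, which in turn rests on the localization lemma of convex geometry.

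We give a short proof of the full inequality from first principles. The reduction to dimension one is a single finite-dimensional maximization: we maximize a penalized objective over Gaussian distributions, and a second-order Taylor expansion shows that the maximizer lives on a line. On that line, Lagrange interpolation finishes the job. The proof uses no bisection, no Brunn--Minkowski or Pr\'ekopa--Leindler inequality, and no stochastic calculus. It also gives an explicit constant, whose dependence on the degree and on the H\"older exponent has the optimal form.
\end{abstract}

\maketitle

\section{Introduction}

In transfer learning, a regressor is fitted on data from a source distribution $P$ and evaluated on a target distribution $Q$. If $f$ denotes its loss, a change of measure gives
\begin{equation}\label{eq:naive}
\E_Q|f|\le \left\|\frac{dQ}{dP}\right\|_\infty \E_P|f|\,,
\end{equation}
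which says nothing once $Q$ puts mass outside the support of $P$. Kalavasis, Zadik and Zampetakis \cite{KZZ24} showed that polynomials obey a bound with the ratio reversed. A special case of their main theorem states that, for $f$ of degree $d$ on $\reals^n$ and log-concave $Q$,
\begin{equation}\label{eq:reverse}
\E_Q|f|\le (Cd)^d\left\|\frac{dP}{dQ}\right\|_\infty^d \E_P|f|\,.
\end{equation}

Their proof is a brief deduction from the anti-concentration inequality of Carbery and Wright \cite{CW01}, and all of the difficulty lies in that inequality. Indeed, if $P$ is $Q$ conditioned on $\{|f|\le t\}$, then \eqref{eq:reverse} gives back the Carbery--Wright bound $Q(|f|\le t)^d\,\E_Q|f|\le (Cd)^d\,t$. A simpler proof of the transfer inequality must therefore simplify what lies beneath the citation. So we ask:
\begin{center}
\emph{How much convex geometry does the transfer inequality need?}
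\end{center}

\subsection{Summary of Contributions}
We show that basic properties of convex functions suffice.

\begin{inftheorem}[See Theorem \ref{thm:main}]
The main theorem of \cite{KZZ24} holds for all dimensions, degrees and H\"older exponents $\beta$, with $(600\beta d)^d$ in place of its constant $(Cd)^d2^{d\beta}$.
\end{inftheorem}

The contribution is the proof. It takes no result from the works discussed below.

\medskip
\noindent\textbf{Techniques.} There are three steps.
\begin{enumerate}
\item \textbf{A maximum principle} (Lemma \ref{lem:needle}). Two functions with positive integrals over $\reals^n$ also have positive integrals against some Gaussian on a line. To see this, maximize the smaller of their two Gaussian averages, minus a small multiple of the total variance. If the maximizer had two free directions, then along some direction we could shift the mean by $s$ and lower the variance by $s^2$, at a cost of only $O(s^3)$ in the averages. This would increase the objective.
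\item \textbf{Interpolation} (Lemma \ref{lem:line}). On a line, a polynomial is controlled by its values at $d+1$ well-separated points of a sublevel set.
\item \textbf{Change of measure.} The inequalities of Markov and H\"older then give the theorem, as in \cite{KZZ24}.
\end{enumerate}
The main saving is in the first step. Bisection arguments end with a \emph{marginal} of a thin convex piece, and need the Brunn--Minkowski inequality to know that it is log-concave. We end with the \emph{restriction} of the density to a line, multiplied by a Gaussian. This is log-concave by definition.

\subsection{Related Work}\leavevmode

\medskip
\noindent\textbf{Anti-Concentration via Bisection.}
Carbery and Wright \cite{CW01} use the localization lemma of \cite{LS93,KLS95}. That lemma is proved by bisecting a convex body infinitely often, showing that the limit is a segment, and identifying the limiting weight through the Brunn--Minkowski inequality and a compactness argument; see \cite[Section 3.1]{KV25}. The most elementary earlier route we know is that of Nazarov, Sodin and Volberg \cite{NSV01}. It combines a partition into thin convex bodies, the Brunn--Minkowski inequality, a one-dimensional dilation lemma and the Remez inequality. Fradelizi \cite{Fra09} relies instead on the description in \cite{FG04} of the extreme points of a set of log-concave measures. Bourgain's transport argument \cite{Bou91} avoids localization, but does not give the optimal distributional bounds; see \cite[Section 1]{Fra09}.

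We borrow the two-function form of Lemma \ref{lem:needle} from \cite{LS93}. The idea that an extremal measure must be one-dimensional is from \cite{FG04}. The interpolation step in Lemma \ref{lem:line} is the classical proof of a crude Remez inequality, recalled in \cite[Section 2]{NSV01}.

\medskip
\noindent\textbf{Stochastic Localization.}
The closest relative of Lemma \ref{lem:needle} is Eldan's stochastic localization \cite{Eld13}, in which infinitesimal linear tilts build up a Gaussian factor. Klartag \cite{Kla17} steers this process to decompose a Gaussian into Gaussians of low rank. It is known that needle decompositions can be obtained in the same way; see the discussion in \cite[Section 3.2]{Biz23}. We therefore do not claim Gaussian needles as new, and our expansion \eqref{eq:tilt} can be read as one deterministic step of Eldan's process. What is new, as far as we know, is that one such step, taken at a maximizer, replaces the whole process and its convergence analysis.

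\subsection{Overview}
Section \ref{sec:main} states the transfer inequality and Section \ref{sec:proofs} proves it. The Boolean analogue in \cite{KZZ24} is a separate result, which we do not treat.

\section{The Transfer Inequality in the Euclidean Domain}\label{sec:main}

\subsection{Notation \& Definitions}
As in \cite{KZZ24}, the distributions $P,Q,\mu$ have densities on $\reals^n$. We write $\|f\|_{L^\beta(\mu)}=(\E_\mu|f|^\beta)^{1/\beta}$, and $\|B\|_F$ for the Frobenius norm of a matrix $B$.

\begin{definition}
For $\alpha\in[1,\infty]$, let $D_\alpha(P\parallel\mu)=\|dP/d\mu\|_{L^\alpha(\mu)}\in[1,\infty]$. Its value is $\infty$ if $P$ is not absolutely continuous with respect to $\mu$.
\end{definition}

\begin{definition}
A function is \emph{log-concave} if it equals $e^{-V}$ for a convex $V$ with values in $\reals\cup\{+\infty\}$. The class $\calL$ consists of the probability distributions on $\reals^n$ with a log-concave density.
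\end{definition}

\subsection{Main Inequality}

\begin{theorem}[Transferability of Polynomials]\label{thm:main}
Let $P,Q$ be distributions on $\reals^n$, and let $f:\reals^n\to\reals$ be a polynomial of degree at most $d$, where $d\ge1$. If $1\le\beta<\infty$ and $1/\alpha+1/\beta=1$, then
\begin{equation}\label{eq:main}
\E_Q|f|\le(600\beta d)^d\cdot\inf_{\mu\in\calL}D_\alpha(Q\parallel\mu)\,D_\alpha(P\parallel\mu)^{\beta d}\cdot\left(\E_P|f|^\beta\right)^{1/\beta}.
\end{equation}
\end{theorem}

Since $\beta^d\le2^{d\beta}$, this gives \cite[Theorem 2.3]{KZZ24} with $C=600$. The two cases we have left out are trivial: for $d=0$ the polynomial is constant, and for $d\ge1$ and $\beta=\infty$ the factor $2^{d\beta}$ is infinite. Choosing $\mu=Q$ gives the following statement, whose case $\beta=1$ is \eqref{eq:reverse}.

\begin{corollary}
If in addition $Q\in\calL$, then
$\E_Q|f|\le(600\beta d)^d\,D_\alpha(P\parallel Q)^{\beta d}\,\|f\|_{L^\beta(P)}$.
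\end{corollary}

\begin{remark}
The gain from $2^{d\beta}$ to $\beta^d$ comes only from the threshold chosen in Section \ref{sec:proof-main}, and it is the best possible. Let $\mu$ be the standard exponential distribution, let $P$ be $\mu$ conditioned on $[0,1]$, and take $f(x)=x^d$ and $dQ\propto f^{\beta-1}d\mu$. Then
\[
\frac{\E_Q|f|}{D_\alpha(Q\parallel\mu)}=\Gamma(\beta d+1)^{1/\beta}\ge\Big(\frac{\beta d}{e}\Big)^d,\qquad D_\alpha(P\parallel\mu)^\beta=\frac{e}{e-1},\qquad \|f\|_{L^\beta(P)}\le1\,.
\]
So $600$ cannot be replaced by $1/5$ for any $\beta$ and $d$.
\end{remark}

\section{Proofs for the Transfer Inequality}\label{sec:proofs}

We use two lemmas. The first involves neither polynomials nor convexity, and the second is one-dimensional.

\begin{lemma}[Gaussian Needles]\label{lem:needle}
Let $g_1,g_2:\reals^n\to\reals$ be bounded, compactly supported and upper semicontinuous, with $\int g_1>0$ and $\int g_2>0$. Then there are $m,v\in\reals^n$, possibly with $v=0$, such that
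\[
\int_\reals g_i(m+yv)\,e^{-y^2/2}\,dy>0\qquad\text{for } i=1,2\,.
\]
\end{lemma}

\begin{lemma}[Polynomials on a Line]\label{lem:line}
Let $\nu$ be a distribution on $\reals$ with a log-concave density that attains its maximum. For $d\ge1$, $1\le\beta<\infty$ and every polynomial $p$ of degree at most $d$,
\[
\nu(|p|\le1)^d\,\|p\|_{L^\beta(\nu)}\le(100\beta d)^d\,.
\]
\end{lemma}

Together they yield the form of the Carbery--Wright inequality that we need. We prove it in Section \ref{sec:proof-prop}.

\begin{proposition}\label{prop:small}
Let $\mu\in\calL$, and let $f,d,\beta$ be as in Theorem \ref{thm:main}. For every $t>0$,
\[
\mu(|f|\le t)^d\,\|f\|_{L^\beta(\mu)}\le(100\beta d)^d\,t\,.
\]
\end{proposition}

\subsection{The Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

\begin{proof}
We may assume $f\not\equiv0$. Then $N=\|f\|_{L^\beta(P)}$ is positive, because $P$ has a density. Fix $\mu\in\calL$. We may also assume that $N$ and both divergences are finite. Let $A=\{|f|\le2N\}$. By the inequalities of Markov and H\"older,
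\[
\frac{\beta}{1+\beta}\le1-2^{-\beta}\le P(A)\le D_\alpha(P\parallel\mu)\,\mu(A)^{1/\beta}\,.
\]
Since $(1+1/\beta)^\beta\le e$, we get $1/\mu(A)\le e\,D_\alpha(P\parallel\mu)^\beta$. H\"older's inequality and Proposition \ref{prop:small} with $t=2N$ now give
\[
\E_Q|f|\le D_\alpha(Q\parallel\mu)\,\|f\|_{L^\beta(\mu)}
\le D_\alpha(Q\parallel\mu)\,(100e\beta d)^d\,D_\alpha(P\parallel\mu)^{\beta d}\cdot2N\,.
\]
It remains to note that $2(100e)^d\le600^d$ and to take the infimum over $\mu$.
\end{proof}

\subsection{The Proof of Lemma \ref{lem:needle}}

\begin{proof}
Let $Z\sim\calN(0,I_n)$. For $m\in\reals^n$ and $B\in\reals^{n\times n}$, put
\[
G_i(m,B)=\E\,g_i(m+BZ)\,,\qquad \Phi(m,B)=\min_{i=1,2}G_i(m,B)-\eps\|B\|_F^2\,.
\]
As $R\to\infty$, we have $(2\pi R^2)^{n/2}G_i(0,RI_n)\to\int g_i>0$. So we can fix $R$, and then $\eps>0$, such that $c=\Phi(0,RI_n)$ is positive.

\smallskip
\emph{A maximizer exists.} By Fatou's lemma $\Phi$ is upper semicontinuous, so the set $\{\Phi\ge c\}$ is closed. It is also bounded: on this set $\eps\|B\|_F^2\le\sup g_1$, and $G_1(m,B)\to0$ as $|m|\to\infty$, uniformly over bounded $B$. Hence $\Phi$ attains its maximum at some $(m,B)$, and there $G_1,G_2>0$. If $B$ has rank at most one, then $BZ$ has the law of $Z_1v$ for some $v\in\reals^n$, and the lemma follows.

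\smallskip
\emph{Its rank is at most one.} Suppose not. Then $(\ker B)^\perp$ has dimension at least two, so it contains a unit vector $u$ with
\begin{equation}\label{eq:direction}
\E\big[\langle u,Z\rangle\,g_i(m+BZ)\big]\ge0\qquad\text{for } i=1,2\,.
\end{equation}
Indeed, both expressions are linear in $u$: choose $u$ so that the first vanishes, and choose its sign to suit the second. Multiplying $B$ on the right by an orthogonal matrix does not change $\Phi$, so we may assume $u=e_1$. The first column $b=Be_1$ is then nonzero.

For small $s>0$, replace $Z_1$ by $s+\sqrt{1-s^2}\,Z_1$. That is, let $m_s=m+sb$, and let $B_s$ be $B$ with its first column multiplied by $\sqrt{1-s^2}$. The density $\varphi_s$ of $\calN(s,1-s^2)$ satisfies, for each fixed $z$,
\[
\log\frac{\varphi_s(z)}{\varphi_0(z)}=\frac{z^2}2-\frac{(z-s)^2}{2(1-s^2)}-\frac12\log(1-s^2)=sz-\frac{s^2z^2}{2}+O(s^3)\,.
\]
On exponentiating, the terms of order $s^2$ cancel. Moreover, $\partial_s^3\varphi_s(z)=O(e^{-z^2/4})$ uniformly for $|s|\le1/2$. So Taylor's theorem gives
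\begin{equation}\label{eq:tilt}
\int_\reals\big|\varphi_s(z)-(1+sz)\varphi_0(z)\big|\,dz=O(s^3)\,.
\end{equation}
Since $g_i$ is bounded, it follows that
\[
G_i(m_s,B_s)=G_i(m,B)+s\,\E\big[Z_1\,g_i(m+BZ)\big]+O(s^3)\,.
\]
The middle term is nonnegative by \eqref{eq:direction}, and $\|B_s\|_F^2=\|B\|_F^2-s^2|b|^2$. Therefore
\[
\Phi(m_s,B_s)\ge\Phi(m,B)+\eps s^2|b|^2-O(s^3)\,,
\]
which contradicts maximality when $s$ is small.
\end{proof}

\subsection{The Proof of Lemma \ref{lem:line}}

\begin{proof}
After an affine change of variable, the density $w$ of $\nu$ has maximum $w(0)=1$. If $w(x)=e^{-h}$, then log-concavity on the segment from $0$ to $x$ gives $1\ge|x|\int_0^1e^{-sh}\,ds\ge|x|/(1+h)$. Hence
\begin{equation}\label{eq:tail}
w(x)\le e^{1-|x|}\qquad\text{for all } x\in\reals\,.
\end{equation}

Let $A=\{|p|\le1\}$, and let $\ell(r)$ be the Lebesgue measure of the compact set $A\cap[-r,r]$. If $\ell(r)>0$, choose points $y_0<\dots<y_d$ of this set that cut it into $d$ parts of equal measure. Then $|y_i-y_j|\ge|i-j|\,\ell(r)/d$. By Lagrange interpolation and the bound $d!\ge(d/e)^d$, every $x\in\reals$ satisfies
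\[
|p(x)|\le\sum_{i=0}^d\prod_{j\ne i}\frac{|x-y_j|}{|y_i-y_j|}
\le\left(\frac{d\,(r+|x|)}{\ell(r)}\right)^d\sum_{i=0}^d\frac1{i!\,(d-i)!}
\le\left(\frac{2e\,(r+|x|)}{\ell(r)}\right)^d.
\]
Thus $\ell(r)\,|p(x)|^{1/d}\le2e(r+|x|)$, and this also holds when $\ell(r)=0$. By \eqref{eq:tail} and Fubini's theorem, $\nu(A)\le\int_Ae^{1-|y|}\,dy=\int_0^\infty\ell(r)\,e^{1-r}\,dr$. So
\[
\nu(A)\,|p(x)|^{1/d}\le\int_0^\infty2e\,(r+|x|)\,e^{1-r}\,dr=2e^2(1+|x|)\,.
\]
Take the $L^q(\nu)$ norm of both sides, with $q=\beta d\ge1$. By \eqref{eq:tail}, $\E_\nu|x|^q\le2e\,\Gamma(q+1)\le(2eq)^q$. We conclude that
\[
\nu(A)\,\|p\|_{L^\beta(\nu)}^{1/d}\le2e^2(1+2eq)\le100q\,.\qedhere
\]
\end{proof}

\subsection{The Proof of Proposition \ref{prop:small}}\label{sec:proof-prop}

\begin{proof}
Dividing $f$ by $t$, we may assume $t=1$. Let $A$ be the closed set $\{|f|\le1\}$. It suffices to show that $a^dM\le(100\beta d)^d$ whenever $0<a<\mu(A)$ and $0<M<\|f\|_{L^\beta(\mu)}$.

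We first cut off the density $\rho$ of $\mu$. Let $U_k$ be the interior of the convex set $\{x:\rho(x)>0,\ |x|<k\}$, and put
\[
\rho_k(x)=\rho(x)\,\min\{1,\;k\operatorname{dist}(x,\reals^n\setminus U_k)\}\,.
\]
On $U_k$, the density $\rho$ is continuous and bounded, and the second factor is concave. So $\rho_k$ is continuous, compactly supported and log-concave. Also $\rho_k\uparrow\rho$ almost everywhere. By monotone convergence, for large $k$ the functions
\[
g_1=(\mathbf 1_A-a)\,\rho_k\,,\qquad g_2=(|f|^\beta-M^\beta)\,\rho_k
\]
have positive integrals. They are bounded, compactly supported and upper semicontinuous.

Take $m,v$ from Lemma \ref{lem:needle}, and let $p(y)=f(m+yv)$, a polynomial of degree at most $d$. The function $y\mapsto\rho_k(m+yv)\,e^{-y^2/2}$ is log-concave, continuous and integrable, and it tends to zero at infinity. It is not identically zero, since the integrals in Lemma \ref{lem:needle} are positive. Normalize it to a distribution $\nu$. The two conclusions of Lemma \ref{lem:needle} then read
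\[
\nu(|p|\le1)>a\,,\qquad\|p\|_{L^\beta(\nu)}>M\,,
\]
and Lemma \ref{lem:line} gives $a^dM\le(100\beta d)^d$.
\end{proof}

\section{Conclusion}
The transfer inequality of \cite{KZZ24}, together with the anti-concentration bound behind it, follows from one maximization over Gaussians and one interpolation on a line. The dimension is removed by Lemma \ref{lem:needle}, which assumes nothing about the class of estimators. To obtain transfer inequalities for another class by this method, it is enough to prove an analogue of Lemma \ref{lem:line} for the restrictions of its members to lines.

\begin{thebibliography}{KZZ24}
\footnotesize

\bibitem[Biz23]{Biz23}
P.~Bizeul. On the log-Sobolev constant of log-concave vectors. arXiv:2306.12997, 2023.

\bibitem[Bou91]{Bou91}
J.~Bourgain. On the distribution of polynomials on high dimensional convex sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1469. Springer, 1991.

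\bibitem[CW01]{CW01}
A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\reals^n$. \emph{Math.\ Res.\ Lett.}, 8:233--248, 2001.

\bibitem[Eld13]{Eld13}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom.\ Funct.\ Anal.}, 23:532--569, 2013.

\bibitem[FG04]{FG04}
M.~Fradelizi and O.~Gu\'edon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. \emph{Discrete Comput.\ Geom.}, 31:327--335, 2004.

\bibitem[Fra09]{Fra09}
M.~Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. \emph{Electron.\ J.\ Probab.}, 14, 2009. arXiv:0807.0080.

\bibitem[Kla17]{Kla17}
B.~Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315, 2017.

\bibitem[KLS95]{KLS95}
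R.~Kannan, L.~Lov\'asz and M.~Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput.\ Geom.}, 13:541--559, 1995.

\bibitem[KV25]{KV25}
Y.~Kook and S.~S.~Vempala. The localization method for high-dimensional inequalities. arXiv:2512.10848, 2025.

\bibitem[KZZ24]{KZZ24}
A.~Kalavasis, I.~Zadik and M.~Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.

\bibitem[LS93]{LS93}
L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4:359--412, 1993.

\bibitem[NSV01]{NSV01}
F.~Nazarov, M.~Sodin and A.~Volberg. The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. arXiv:math/0108212, 2001.

\end{thebibliography}

\end{document}
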